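# A SHORT PROOF OF THE CALIBRATION CRITERION FOR SWITCHING PROPOSAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Metropolis–Hastings (MH) sampler with a mixture proposal can be made to change components more often. Anonymous (2027) characterizes when their scalar switching rule raises the lag-one covariance of no square-integrable observable. For a finite mixture and a non-atomic target equivalent to it, the condition is that all components induce the same law for the target-to-mixture density ratio. We give an elementary proof of this theorem under its original assumptions. Both directions come from one integral identity. Under the condition, the identity is a sum of squares. Conversely, adding it over the cells of a fine partition forces the condition. No operator theory, pointwise analysis of rejection or construction of an unfavorable observable is needed. The same sum gives a necessary condition, with an optimal constant, when the target has atoms.

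## 1 INTRODUCTION

Changing proposal components helps a Markov chain move between modes, but the MH correction may reject the extra moves. Theorem 1 of Anonymous (2027) settles when no observable suffers. Let $\pi$ be a non-atomic target, $q$ an equivalent finite mixture, and $W=d\pi/dq$. More switching weakly lowers every lag-one covariance precisely when the law of $W$ is common to all components. That paper names this property *calibration*.

The harder direction is necessity. The argument outlined there has three parts: a formula for mean acceptance, a link between calibration and the rejection probability at almost every state, and a construction of observables inside a region where rejection outweighs the gain from switching.

We replace these parts with a sum. Apply the assumed covariance inequality to the indicator of a set $A$. One side of the resulting inequality is additive in $A$, and the other is at most a constant times $q(A)\pi(A)$. Over any partition, the additive side totals a fixed sum of squares that measures the failure of calibration. The other side totals almost nothing if the cells are small.

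**Contributions.** We prove the calibration theorem at full strength from Fubini's theorem and the existence of fine partitions (Section 3). We then drop non-atomicity and show how fine a partition must be to guarantee that one of its cells violates the covariance ordering (Proposition 2).

## 2 RELATED WORK

**Mixture proposals.** Tran et al. (2016) construct proposals that are reversible for a mixture and derive their MH ratio. The scalar switching rule, the calibration condition and the statement of Theorem 1 belong to Anonymous (2027). We know of no other proof of that theorem, and we assume none of that paper's results.

**Positivity and spectra.** Writing a minimum as an integral over level sets is the device by which Rudolf & Ullrich (2013) prove positivity of Metropolis operators with positive proposals. Our identity and the sufficiency direction apply this device, and we claim no novelty for it. Anonymous (2027) also draws on their work. Rejection probabilities are often studied through the spectrum of the MH operator (Liu, 1996; Atchadé & Perron, 2007). Our argument needs no spectral information or compactness.

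**Kernel comparison and traces.** Covariance ordering extends the ordering of Peskun (1973) and Tierney (1998); see Mira (2001). Salmon & Rosenthal (2026) treat its equivalence with asymptotic-variance ordering for irreducible reversible kernels. On a finite space, Neal & Rosenthal (2025) rule out dominance by comparing traces of transition matrices. Our partition sum adapts that idea: it compares $\pi$-weighted traces of the cell-to-cell transition matrices.

## 3 COVARIANCE ORDERING UNDER MH CORRECTION

Fix probability measures $r_1,\dots,r_K$ and positive weights $v_a$ summing to one. Put $q=\sum_a v_ar_a$ and $g_a=v_a\,dr_a/dq$, with versions chosen so that $g_a\ge0$ and $\sum_ag_a=1$. The target $\pi$ is equivalent to $q$, so we may take $0<W=d\pi/dq<\infty$. We write $\langle\cdot,\cdot\rangle_\pi$ for the inner product of real $L^2(\pi)$, and $L_0^2(\pi)$ for its mean-zero subspace.

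**The switching kernel.** From state $x$, choose a label $a$ with probability $g_a(x)$ and replace it by $b$ with probability

$$T_\tau(a,b)=\tau\mathbf 1\{a=b\}+(1-\tau)v_b,\qquad -\min_a\frac{v_a}{1-v_a}\le\tau\le1. \tag{1}$$

Propose $z\sim r_b$ and accept it with probability $1\wedge W(z)/W(x)$. Denote the proposal kernel by $Q_\tau$ and the resulting MH kernel, which preserves $\pi$, by $M_\tau$. Lowering $\tau$ increases switching.

**Theorem 1** (Calibration criterion; Anonymous, 2027)**.** *Suppose that $2\le K<\infty$, that $\pi$ is non-atomic and equivalent to $q$, and that $\tau_1<\tau_2$ lie in the range (1). Then*

$$\langle f,(M_{\tau_2}-M_{\tau_1})f\rangle_\pi\ge0\ \text{ for all } f\in L^2_0(\pi)
\quad\Longleftrightarrow\quad
\mathbb E_q[g_a\mid W]=v_a\ \ q\text{-a.s. for all } a.$$

*Proof.* Let $h_a=g_a-v_a$, so that $|h_a|\le1$ and $\sum_ah_a=0$. For $t>0$ and $f\in L^1(\pi)$, define

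$$S_{a,t}(f)=\int_{\{W>t\}}f\,h_a\,dq.$$

Calibration says that each finite signed measure $B\mapsto\int_{\{W\in B\}}h_a\,dq$ on $(0,\infty)$ is zero. Such a measure is determined by its tails, so

$$\text{calibration}\quad\Longleftrightarrow\quad S_{a,t}(1)=0\ \text{ for all } a \text{ and all } t>0. \tag{2}$$

**Step 1: one identity.** From $x$, the candidate comes from component $a$ with probability $v_a+\tau h_a(x)$. Since $dr_a/dq=1+h_a/v_a$,

$$Q_\tau(x,dz)=\Big[1+\tau\sum_a\frac{h_a(x)h_a(z)}{v_a}\Big]q(dz). \tag{3}$$

Only accepted moves change the state. Hence, for $f\in L^2(\pi)$,

$$\langle f,(M_\tau-I)f\rangle_\pi=\iint f(x)\,[f(z)-f(x)]\,\big(W(x)\wedge W(z)\big)\,Q_\tau(x,dz)\,q(dx). \tag{4}$$

Substitute (3) and $W(x)\wedge W(z)=\int_0^\infty\mathbf 1\{W(x)>t\}\,\mathbf 1\{W(z)>t\}\,dt$. The integrals in $x$ and $z$ separate, giving

$$\Delta(f):=\frac{\langle f,(M_{\tau_2}-M_{\tau_1})f\rangle_\pi}{\tau_2-\tau_1}
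=\sum_a\frac1{v_a}\int_0^\infty\Big[S_{a,t}(f)^2-S_{a,t}(1)\,S_{a,t}(f^2)\Big]dt. \tag{5}$$

Fubini's theorem applies to each term because the $h_a$ are bounded and

$$\big(|f(x)f(z)|+f(x)^2\big)\big(W(x)\wedge W(z)\big)\le2f(x)^2W(x)+f(z)^2W(z)\in L^1(q\otimes q).$$

Under calibration, (2) leaves only the squares in (5), so $\Delta(f)\ge0$.

**Step 2: sum over a partition.** Conversely, suppose $\Delta\ge0$ on $L_0^2(\pi)$. Both kernels preserve $\pi$, so adding a constant to $f$ does not change $\Delta(f)$. Thus $\Delta(\mathbf 1_A)\ge0$ for every measurable $A$. With $C=\sum_a1/v_a$, Equation (5) gives

$$\sum_a\frac1{v_a}\int_0^\infty S_{a,t}(1)\,S_{a,t}(\mathbf 1_A)\,dt
\;\le\;\sum_a\frac1{v_a}\int_0^\infty S_{a,t}(\mathbf 1_A)^2\,dt
\;\le\;C\,q(A)\,\pi(A). \tag{6}$$

The last bound holds because $|S_{a,t}(\mathbf 1_A)|\le q(A\cap\{W>t\})$, which is at most $q(A)$ and has integral $\pi(A)$ over $t$.

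Given $\varepsilon>0$, non-atomicity provides a finite partition into cells with $\pi(A)\le\varepsilon$ (a classical fact, proved in Appendix A.1). Adding (6) over the cells yields

$$D:=\sum_a\frac1{v_a}\int_0^\infty S_{a,t}(1)^2\,dt\;\le\;C\varepsilon. \tag{7}$$

Since $\varepsilon$ is arbitrary, $D=0$. Each $S_{a,t}(1)$ therefore vanishes for almost every $t$, and by right-continuity for every $t>0$. By (2), calibration holds. ∎

The rest of the paper interprets and extends this argument. None of it is needed for the proof, apart from the partition fact.

**What the sum measures.** Replacing $f(x)[f(z)-f(x)]$ by $1$ in the integral (4) gives the stationary acceptance rate $\bar\alpha_\tau$. The calculation in Step 1 then shows $\bar\alpha_\tau=\bar\alpha_0+\tau D$, so $D$ is the acceptance slope $D_W$ of Anonymous (2027). This explains Step 2. Covariance ordering makes the sampler with more switching leave its current cell at least as often. For small cells, leaving the cell is nearly the same as accepting a proposal. But more switching lowers acceptance unless $D=0$.

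**A continuous example.** Consider the uncalibrated example of Anonymous (2027). The components are uniform on $(0,1)$ and $(1,2)$ with equal weights, and the target density is $4/5$ on the first interval and $1/5$ on the second. Here $S_{1,t}(1)=-S_{2,t}(1)$ equals $1/4$ for $2/5\le t<8/5$ and is zero otherwise, so $D=3/10$. For $A\subset(0,1)$ of length $\ell$, Equation (5) gives

$$\Delta(\mathbf 1_A)=\tfrac25\,\ell^2-\tfrac3{10}\,\ell .$$

Switching lowers the covariance of the whole block's indicator ($\ell=1$), but raises that of $\mathbf 1_A$ whenever $0<\ell<3/4$.

**Targets with atoms.** Non-atomicity served only to make the cells small. A closer estimate in (6) shows what a single partition detects.

**Proposition 2** (What one partition detects)**.** *Keep the assumptions of Theorem 1, but allow $\pi$ to have atoms. If $\mathcal P$ is a finite measurable partition whose cells have $\pi$-mass at most $\varepsilon$, then*

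$$-D\;\le\;\sum_{A\in\mathcal P}\Delta(\mathbf 1_A)\;\le\;(K-1)\varepsilon-D. \tag{8}$$

*In particular, covariance ordering implies $D\le(K-1)\varepsilon$. For each $K$, no smaller constant than $K-1$ makes this implication valid for all targets and mixtures.*

The proof is in Appendix A.2. When calibration fails, every partition with $\varepsilon<D/(K-1)$ thus contains a cell whose centered indicator violates the ordering. The cells need not be adapted to the components or to $W$.

## 4 LIMITATIONS

The version of Anonymous (2027) available to us omits its appendices. Our comparison of proofs therefore rests on the outline in its main text, and is not line by line. We reprove its Theorem 1 and acceptance formula, but do not treat its asymptotic-variance corollaries or routing bounds. For targets with atoms, Proposition 2 is only a necessary condition.

## 5 CONCLUSION

For a non-atomic target equivalent to a finite proposal mixture, the calibration criterion follows from Equation (5). Calibration removes the second term of that identity and leaves a sum of squares. Summing over finer and finer partitions removes the first term and leaves $-D$, so covariance ordering forces $D=0$.

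## REFERENCES

Anonymous. Improving multimodal MCMC with learned proposal mixtures. Submission to the *International Conference on Learning Representations*, 2027.

Yves F. Atchadé and François Perron. On the geometric ergodicity of Metropolis–Hastings algorithms. *Statistics*, 41(1):77–84, 2007.

Jun S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6(2):113–119, 1996.

Antonietta Mira. Ordering and improving the performance of Monte Carlo Markov chains. *Statistical Science*, 16(4):340–350, 2001.

Radford M. Neal and Jeffrey S. Rosenthal. Efficiency of reversible MCMC methods: Elementary derivations and applications to composite methods. *Journal of Applied Probability*, 62(1):188–208, 2025. arXiv:2305.18268.

Peter H. Peskun. Optimum Monte Carlo sampling using Markov chains. *Biometrika*, 60(3):607–612, 1973.

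Daniel Rudolf and Mario Ullrich. Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability*, 18(49):1–8, 2013. arXiv:1212.4512.

Geoffrey T. Salmon and Jeffrey S. Rosenthal. Comparing the efficiency of general state space reversible MCMC algorithms. *Advances in Applied Probability*, 58(3):1063–1093, 2026. arXiv:2408.04155.

Wacław Sierpiński. Sur les fonctions d'ensemble additives et continues. *Fundamenta Mathematicae*, 3:240–246, 1922.

Luke Tierney. A note on Metropolis–Hastings kernels for general state spaces. *The Annals of Applied Probability*, 8(1):1–9, 1998.

Minh-Ngoc Tran, Michael K. Pitt, and Robert Kohn. Adaptive Metropolis–Hastings sampling using reversible dependent mixture proposals. *Statistics and Computing*, 26(1–2):361–381, 2016. arXiv:1305.2634.

## A SUPPORTING PROOFS

### A.1 FINE PARTITIONS

The partition fact is a weak form of the intermediate-value property of non-atomic measures, usually credited to Sierpiński (1922). We recall the standard argument.

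A set of positive mass splits into two sets of positive mass. Repeatedly keeping the lighter one gives a subset with mass in $(0,\varepsilon]$. Take a maximal disjoint family of sets with masses in this range. The family is countable, and by maximality its union has mass one. Keep finitely many members with total mass at least $1-\varepsilon$, and let the rest of the space be the last cell. ∎

### A.2 PROOF OF PROPOSITION 2

**The bound.** Step 1 did not use non-atomicity. Adding (5) over the cells gives

$$\sum_{A\in\mathcal P}\Delta(\mathbf 1_A)+D=\sum_{A\in\mathcal P}\int_0^\infty\sum_a\frac{S_{a,t}(\mathbf 1_A)^2}{v_a}\,dt\;\ge\;0.$$

Let $\nu=\sum_a(1-v_a)r_a$, a positive measure of mass $K-1$. Put $B=A\cap\{W>t\}$, so that $S_{a,t}(\mathbf 1_A)=v_a[r_a(B)-q(B)]$. Since $v_ar_a(B)\le q(B)$,

$$\sum_a\frac{S_{a,t}(\mathbf 1_A)^2}{v_a}=\sum_av_ar_a(B)^2-q(B)^2\le q(B)\,\nu(B)\le q(B)\,\nu(A).$$

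Integration over $t$ gives $\pi(A)\nu(A)\le\varepsilon\nu(A)$, and summation over $A$ proves (8). Under covariance ordering every $\Delta(\mathbf 1_A)$ is nonnegative, so $D\le(K-1)\varepsilon$.

**Optimality.** Let $\pi$ be uniform on $\{1,\dots,K\}$ and let $r_a=\delta_a$. Partition the space into singletons, so $\varepsilon=1/K$. The kernel $M_\tau$ is affine in $\tau$, and here $M_1=I$. By Cauchy–Schwarz and stationarity, $\Delta(f)=\langle f,(I-M_0)f\rangle_\pi\ge0$. Covariance ordering therefore holds for every choice of weights.

We have $W(a)=1/(Kv_a)$, and each $r_a(W>t)$ is zero or one. Hence

$$D=\int_0^\infty\big[q(W>t)-q(W>t)^2\big]dt=1-\frac1K\sum_{a,b}\min(v_a,v_b).$$

As $v\to(1,0,\dots,0)$ through positive weights, $D\to1-1/K=(K-1)\varepsilon$. The constant cannot be lowered. The example also shows that Theorem 1 fails if non-atomicity is omitted. ∎
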